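# Minimal entropy production in inhomogeneous temperature fields: a critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least entropy production needed to steer an overdamped system by a potential when the temperature is a bounded, uniformly positive, position-dependent tensor. The potential is not subject to any bound, and the end states are smooth and positive, with finite variance and Fisher information. We show that the answer depends on the regularity of the temperature field. If the field is diagonal and Hölder continuous with exponent $1/2$, or has arbitrary principal axes and a modulus of continuity $o(\sqrt r)$, conservative forces do as well as arbitrary ones: the infimum is a squared weighted Wasserstein distance divided by the duration $t_f$. For every $0<\alpha<1/2$ and every dimension $n\ge3$, we exhibit diagonal $\alpha$-Hölder fields where this fails. In these fields the entropy production rate under any potential dominates a fractional Fisher information of the state, and the minimal entropy production between any two end states grows like $\log t_f$. Thus, for diagonal fields in dimension $n\geq3$, the exponent $1/2$ is exactly critical.

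## I. Introduction

A particle that is held in place while in contact with several heat baths tends to conduct heat between them. The Brownian gyrator [3] is the simplest example. Confinement then has an entropic price, paid for as long as the confinement lasts. It is natural to ask whether this price is imposed by the environment, or whether a better trap could avoid it.

With a single bath, the least entropy production in a transition of duration $t_f$ is proportional to $W_2^2/t_f$, and potential forces suffice [4]. Movilla Miangolarra, Taghvaei and Georgiou [1], [2] took up the case of a constant anisotropic temperature. They obtained a weighted Wasserstein formula for non-conservative actuation. For conservative actuation they identified an additional housekeeping term, in the sense of [5], and derived first-order optimality conditions. The existence of optimal controls and robustness to the environment were left open in [1].

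Here we let the temperature tensor vary in space, allow potentials of any height and steepness, and ask when the additional cost survives optimization. For the states and paths specified in Section II we prove the following.

* The additional cost has infimum zero if the field is diagonal and its modulus of continuity satisfies $\int_0^1\omega^{-2}dr=\infty$. The same holds for arbitrary principal axes if $\omega(r)=o(\sqrt r)$ (Theorem 1).
* For $n\ge3$ and $0<\alpha<1/2$, every constant diagonal field with distinct temperatures has arbitrarily small $C^\alpha$ perturbations in which each state has a positive entropy production rate, bounded below independently of the potential (Theorem 2).
* In those fields the minimal cost of a transition is of order $\log t_f$ for large $t_f$, so there is no reversible quasi-static limit (Theorem 3).

The closest work on inhomogeneous environments is that of Bo et al. [6], who treat a smooth scalar temperature with unrestricted forces. They too find that slow driving is costly, but the cause there is an inertial contribution to the entropy. We count only the overdamped entropy production, as in [1]. For jump processes, non-conservative forces can be strictly better than conservative ones [7], though by a factor of at most $4/3$ when the symmetric part of the rates is fixed [8]. In our examples the ratio is unbounded. Lower bounds under protocol constraints were obtained in [9] from structure such as symmetry or modularity, whereas our only constraint is that the force be a gradient.

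Several ingredients are classical. The integral condition on $\omega$, and the profile that exploits it, come from Yamada and Watanabe [10]. The equilibrium condition has the form of the entropy–flux relation for hyperbolic systems, which is overdetermined for $n\geq3$; see [11]. Weierstrass functions have been used to force dissipation in shear flows [12]. We also use fast switching of controls and Kolmogorov's chaining.

Section II sets up the model, and Section III reduces the control problem to the construction of paths of densities. Sections IV and V treat regular and rough fields, respectively.

## II. Stochastic thermodynamic systems

We set $k_B=\gamma=1$ and take $n\geq2$. A *temperature field* is a symmetric matrix function $T$ on $\mathbb R^n$, with eigenvalues in a fixed interval $[T_-,T_+]\subset(0,\infty)$, such that
$$|T(x)-T(y)|\le\omega(|x-y|).$$
The modulus $\omega$ is continuous and nondecreasing, and vanishes at $0$ and only there. The dynamics and the entropy production rate are those of [1], with $T=T(x)$:
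$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-(\nabla U+T\nabla\log\rho),\tag{1}$$
$$\dot S_{\rm tot}=\int\rho\,\|v\|^2_{T^{-1}}\,dx.\tag{2}$$
In the examples of Section V, $T$ is diagonal and $T_i$ does not depend on $x_i$. Then (1) is the Fokker–Planck equation of the Itô system $dX_i=-\partial_iU\,dt+\sqrt{2T_i(X)}\,d\Xi_i$, with $\Xi$ a standard Brownian motion, and no noise-induced drift arises.

### A. States and paths

A *state* is a smooth positive probability density with finite variance and finite Fisher information $I(\rho)=\int\rho|\nabla\log\rho|^2dx$.

A *path* of duration $s$ is a distributional solution $(\rho,w)$ of $\partial_t\rho+\nabla\cdot(\rho w)=0$ such that $\rho$ is continuous and positive on $[0,s]\times\mathbb R^n$, has unit mass at each time, and
$$\mathcal K:=\|w\|_\rho^2+\|\nabla\log\rho\|_\rho^2<\infty,\qquad\text{where }\|w\|_\rho^2:=\int_0^s\!\!\int\rho|w|^2dx\,dt.$$
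The path is *conservative* if $w$ has the form of $v$ in (1) for some $U\in L^2(0,s;H^1_{\rm loc})$.

### B. Minimal entropy production

For states $\rho_0,\rho_f$, let $S_{\min}(\rho_0,\rho_f,t_f)$ be the infimum of $\int_0^{t_f}\dot S_{\rm tot}dt$ over the conservative paths that join them in time $t_f$.

Let $W^2_{2,T^{-1}}(\rho_0,\rho_f)$ be the infimum of $\int_0^1\!\int\|w\|^2_{T^{-1}}d\mu_t\,dt$ over all weakly continuous curves of probability measures that solve the continuity equation with these end points. Then $W^2_{2,T^{-1}}/t_f$ is the cost under non-conservative actuation. Rescaling time gives
$$S_{\min}(\rho_0,\rho_f,t_f)\ \ge\ W^2_{2,T^{-1}}(\rho_0,\rho_f)/t_f.\tag{3}$$

## III. Control authority and dissipation cost

### A. Action and defect

To a path we associate the field $F=w+T\nabla\log\rho$, together with an *action* and a *defect*,
$$\mathcal A=\iint\rho\|w\|^2_{T^{-1}}dx\,dt,\qquad\mathcal D=\inf_U\|F+\nabla U\|^2_\rho.$$
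Both are additive under concatenation, and $\mathcal A+\mathcal D\le C\mathcal K$ with $C=C(T_\pm)$.

**Proposition 1.** *The densities of any path are also those of a conservative path whose entropy production is at most $\big(\sqrt{\mathcal A}+\sqrt{\mathcal D/T_-}\big)^2$.*

*Proof.* Since $\rho$ is locally bounded below, the Poincaré inequality on balls shows that spatial gradients form a closed subspace of $L^2(\rho\,dx\,dt)$. Hence some $U$ attains $\mathcal D$. Define $v$ by (1). Then $w-v=F+\nabla U$ is orthogonal to all gradients, so $\nabla\cdot(\rho v)=\nabla\cdot(\rho w)$. The bound is the triangle inequality. ∎

### B. Paths built from the heat flow

Let $P_t=e^{t\Delta}$ and $H(\mu)=\int\mu\log\mu$. We use the following standard facts about distributions of finite variance [13], [14]. First, $I(P_t\mu)\le\min\{I(\mu),n/(2t)\}$. Second,
$$\int_0^\tau I(P_t\mu)\,dt=H(\mu)-H(P_\tau\mu).\tag{4}$$
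Third, $H$ is finite on states and lower semicontinuous for $W_2$.

Let $\mu,\nu$ be continuous positive densities with finite variance and entropy. We join them in three stages. Run the heat flow from $\mu$ for a time $\tau$. Follow the image under $P_\tau$ of the $W_2$ geodesic from $\mu$ to $\nu$ for a time $\tau'$. Finally, retrace the heat flow of $\nu$ backwards. By Jensen's inequality, convolution does not increase kinetic energy, so this path satisfies
$$\mathcal K\le2\int_0^\tau\big(I(P_t\mu)+I(P_t\nu)\big)dt+\frac{W_2^2(\mu,\nu)}{\tau'}+\frac{n\tau'}{2\tau}.\tag{5}$$

**Proposition 2.** *Let $\rho$ be a state, and let $\rho^j\le2\rho$ be continuous positive probability densities converging to $\rho$ a.e. For each $\tau>0$ there are paths of duration $2\tau+\tau^2$ between $\rho$ and $\rho^j$, in either direction, with $\limsup_j\mathcal K\le(4I(\rho)+n)\tau$.*

*Proof.* By dominated convergence, $W_2(\rho^j,\rho)\to0$ and $H(\rho^j)\to H(\rho)$. By (4) and lower semicontinuity,
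$$\limsup_j\int_0^\tau I(P_t\rho^j)\,dt\le H(\rho)-H(P_\tau\rho)\le\tau I(\rho).$$
Now take $\tau'=\tau^2$ in (5). ∎

**Proposition 3.** *Given states $\rho_0,\rho_f$ and $t_f,\epsilon>0$, there is a smooth path of states joining them in time $t_f$, at rest on a final interval $[t',t_f]$ with $t'<t_f$, such that $\mathcal A\le W^2_{2,T^{-1}}/t_f+\epsilon$.*

*Proof.* Take a nearly optimal $(\mu,w)$ on $[0,1]$ and apply $P_\tau$ to $\mu$ and $\mu w$. By Jensen's inequality the new action is at most $\iint\|w\|^2_{P_\tau(T^{-1})}d\mu_t\,dt$, and $P_\tau(T^{-1})\to T^{-1}$ uniformly as $\tau\to0$.

Attach the heat flow of $\rho_0$ and the reversed heat flow of $\rho_f$, which have action $O(\tau)$. Add a rest of length $\tau$ at each end, and mollify density and current in time on the scale $\tau/2$. By convexity, mollification does not increase the action and keeps the Fisher information bounded. Rescale time and take $\tau$ small. ∎

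## IV. Conservative actuation in regular fields

**Theorem 1.** *Let $n\ge2$, and suppose that either*

*(a) $T$ is diagonal and $\int_0^1\omega(r)^{-2}dr=\infty$, or*

*(b) $\omega(r)=o(\sqrt r)$ as $r\to0$.*

*Then, for all states $\rho_0,\rho_f$ and all $t_f>0$,*
$$S_{\min}(\rho_0,\rho_f,t_f)=W^2_{2,T^{-1}}(\rho_0,\rho_f)/t_f.\tag{6}$$

Inside a small cell, any continuous vector field is close to a gradient. We therefore separate cells by walls on which the density nearly vanishes. The main task is to build walls that produce almost no entropy themselves.

### A. Walls of vanishing cost

A *barrier* is a pair $(B,V)$ of compactly supported Lipschitz functions with $B\ge0$. It will multiply the density by $e^{-B}$ and add $V$ to the potential. Its *residual* is $\nabla V-T\nabla B$, and its cost is
$$\mathcal E(B,V)=\int e^{-B}|\nabla V-T\nabla B|^2dx.$$
Residuals add when barriers are added. So if each point lies in at most $N$ of the supports,
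$$\mathcal E\Big(\sum_aB_a,\sum_aV_a\Big)\le N\sum_a\mathcal E(B_a,V_a).\tag{7}$$

**Proposition 4.** *Assume (a) or (b). Let $Z$ be a compact subset of a finite union of hyperplanes $\{x_i={\rm const}\}$, and let $\epsilon>0$. There is $\ell>0$ with the following property. For every $M>0$, some barrier supported within distance $\epsilon$ of $Z$ has $\mathcal E\le\epsilon$ and satisfies $B\ge M$ within distance $\ell$ of $Z$.*

By (7) we may assume that $Z\subset\{x_1=0\}$.

*Proof under (a).* Write $x=(x_1,y)$ and $s=|x_1|$. Fix a smooth function $\zeta(y)\in[0,1]$ that equals $1$ within distance $\epsilon/4$ of $Z$ and vanishes beyond distance $\epsilon/2$.

For $0<\ell<d<\epsilon/4$, let $u(s)$ be the continuous function that equals $e^{-M/2}$ for $s\le\ell$ and $1$ for $s\ge d$, with $u'$ proportional to $\omega^{-2}$ in between. Then
$$\int\omega^2u'^2ds\le\Big(\int_\ell^d\omega^{-2}dr\Big)^{-1}.$$
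Let $T^r(y)$ be a mollification of $T_1(0,y)$ on the scale $r$. It satisfies $|T^s(y)-T_1(x)|\le2\omega(s)$ and $|\nabla T^r|\le C\omega(r)/r$. Put
$$f=1-\zeta(y)\big(1-u(s)\big),\qquad B=-2\log f,\qquad V=-\int_s^\infty T^r(y)\,\partial_rB(r,y)\,dr.$$
This barrier has the required support and height, and $e^{-B}=f^2$. Let $z$ be its residual. Since $\partial_sB=-2\zeta u'/f$, we have $f|z_1|\le4\omega(s)u'(s)$.

For the other components, note that $f$ is nondecreasing in $s$ and that
$$f|\nabla_yB|\le2|\nabla\zeta|,\qquad\nabla_y\partial_sB=-\frac{2u'\nabla\zeta}{f^2},\qquad\int_s^\infty\frac{u'}{f^2}\,dr=\frac{1-u(s)}{f(s,y)}.$$
As $T$ is diagonal, these give, for $j\ge2$,
$$f|z_j|\le C\int_s^\infty\omega(r)u'(r)\frac{dr}r+C|\nabla\zeta|\,\mathbf 1_{s<d}.$$
Hardy's inequality $\int_0^\infty(\int_s^\infty g\,dr/r)^2ds\le4\int_0^\infty g^2dr$ now yields
$$\mathcal E\le C_\zeta\Big[\Big(\int_\ell^d\omega^{-2}dr\Big)^{-1}+d\Big],$$
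uniformly in $M$. Choose $d$ small, and then $\ell$ small. ∎

When the principal axes turn, a cheap wall should be normal to one of them, and in general no surface has this property. We use small flat plates instead. The rim of each plate is hidden inside smaller barriers, and this step is repeated.

*Proof under (b).* Let $K=6\sqrt n$. For $\ell\le1$ define
$$c(\ell)=\ell^{2-n}\sup_{x,M}\ \inf\mathcal E(B,V).$$
The infimum is over barriers supported in the ball of radius $K\ell$ about $x$, with $B\ge M$ on the concentric ball of radius $\ell$. It is nondecreasing in $M$, so we may let $M\to\infty$ when estimating it.

The $\ell$-neighborhood of $Z$ is covered by $O(\ell^{1-n})$ balls of radius $\ell$ with $\ell$-separated centers. Their $K$-fold dilates have bounded overlap. By (7), it suffices to prove that $c(\ell)=o(\ell)$.

Take orthonormal coordinates $y$ centered at $x$ in which $T(x)={\rm diag}(\lambda_i)$. Let $\beta(s)=M$ for $s\le0$, and $\beta(s)=\min\{M,(1/s-1)_+\}$ for $s>0$. Then $|\beta'|\le(1+\beta)^2$, so $e^{-\beta}\beta'^2$ is bounded independently of $M$. For $0<\delta\le L\le\ell$, define $2n$ *plates* by
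$$\Phi_{i\pm}=\max\Big\{\frac{|y_i\mp\ell|-\delta}{\delta},\ \frac{\max_{j\ne i}|y_j|-\ell}{L}\Big\},\qquad B_{i\pm}=\beta(\Phi_{i\pm}),\quad V_{i\pm}=\lambda_iB_{i\pm}.$$
Add the *filling* $B_0=M\min\{1,(\ell-\|y\|_\infty)_+/\delta\}$, $V_0=0$. The sum has $B\ge M$ on the cube $\|y\|_\infty\le\ell$ and is supported within radius $K\ell/2$. The residual of a plate is $\beta'(\Phi)(\lambda_i-T)\nabla\Phi$. There are three contributions to the cost of the sum.

1. Where $\Phi_{i\pm}$ equals its first entry, $\nabla\Phi=\pm e_i/\delta$ a.e., and $|(\lambda_i-T)e_i|\le\omega(K\ell)$. A plate has volume at most $C\ell^{n-1}\delta$, so this part contributes at most $C\omega(K\ell)^2\ell^{n-1}/\delta$.
2. The rest of the plate's residual lies in the *rim* $\{|y_i\mp\ell|\le2\delta,\ \ell\le\max_{j\ne i}|y_j|\le\ell+L\}$, and has $|\nabla\Phi|\le1/L$. The rim has volume at most $C\ell^{n-2}\delta L$, so this part contributes at most $C\ell^{n-2}\delta/L$.
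3. The residual of the filling is $O(M/\delta)$ and is supported where some plate has height $M$. Its contribution vanishes as $M\to\infty$.

The choice $L=\ell$, $\delta=\ell^{3/2}$ gives the preliminary bound
$$c(\ell)\le C\sqrt\ell.\tag{8}$$

Next choose $L=\delta=\vartheta\ell$ with $\vartheta\le1/2$. Cover the rims by at most $C\vartheta^{2-n}$ balls of radius $\vartheta\ell$, with $\vartheta\ell$-separated centers in the rims. For each ball add a nearly optimal barrier of height $M$. The added supports have bounded overlap and stay within radius $K\ell$.

The total height on the rims is now at least $M$, while the residual in item 2 is $O((1+M)^2/L)$. That contribution therefore also vanishes as $M\to\infty$, and
$$c(\ell)\le C\vartheta^{-1}\omega(K\ell)^2+C_0\,c(\vartheta\ell),$$
where $C_0$ depends only on $n$. Fix $\vartheta$ with $C_0\sqrt\vartheta\le1/2$ and iterate. By (8), $C_0^kc(\vartheta^k\ell)\to0$. Hence
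$$c(\ell)\le\frac C\vartheta\sum_{k\ge0}C_0^k\,\omega(K\vartheta^k\ell)^2\le C'\ell\sup_{r\le K\ell}\frac{\omega(r)^2}{r}=o(\ell).\qquad∎$$

### B. Transport between fixed walls

**Proposition 5.** *Assume (a) or (b). Take finitely many cubes of a coordinate grid, and let $Z$ be the union of their boundaries. Let $G(t,x)$ be a bounded measurable vector field that is constant in $x$ on each cube and zero elsewhere. Let $(\rho,w)$ be a smooth path of duration $s$ between states, with $w=0$ in a fixed neighborhood of $Z$.*

*Then, for each $\tau\in(0,1)$, some path of duration $s+4\tau+2\tau^2$ with the same end points satisfies*
$$\mathcal A\le\mathcal A(\rho,w)+C\tau,\qquad\mathcal D\le\|F-G\|^2_\rho+C\tau.$$
*Here $F=w+T\nabla\log\rho$, and $C$ depends only on $n$, $T_\pm$ and the Fisher information of the end points.*

*Proof.* Apply Proposition 4 with $\epsilon$ so small that $w=0$ near the support of the barrier. There $\rho$ does not depend on time. Hence $a=\int e^{-B}\rho\,dx$ is constant, and $(\tilde\rho,w)$ with $\tilde\rho=e^{-B}\rho/a$ is a path. Its action is $\mathcal A(\rho,w)/a$.

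On each cube let $\phi$ be the affine function with gradient $-G$ that vanishes at the center, and set $\phi=0$ elsewhere. Let $\xi$ be a Lipschitz cutoff that vanishes near $Z$ and equals $1$ outside the $\ell$-neighborhood of $Z$. With $U=V+\xi\phi$,
$$w+T\nabla\log\tilde\rho+\nabla U=(F-G)+(\nabla V-T\nabla B)+\big(G+\nabla(\xi\phi)\big).$$
In the norm $\|\cdot\|_{\tilde\rho}$, the first term is at most $a^{-1/2}\|F-G\|_\rho$. The second is $O(\sqrt\epsilon)$, since $\rho$ is bounded near $Z$. The third term is bounded, does not depend on $M$, and is supported where $B\ge M$. We choose $M$ so that its norm is at most $\epsilon$.

As $\epsilon\to0$ we have $a\to1$, and the end points of $\tilde\rho$ converge to those of $\rho$ as required in Proposition 2. Attach the two connecting paths given there and take $\epsilon$ small. ∎

### C. Minimal entropy production between end points

Mass cannot cross a wall, so we switch rapidly among shifted grids.

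*Proof of Theorem 1.* Take $(\rho,w)$ from Proposition 3, with current $J=\rho w$ and field $F$. Choose a ball $Q$ with $\int_0^{t_f}\!\int_{Q^c}\rho|F|^2dx\,dt<\epsilon$. Let $\chi\in C_c^\infty$ equal $1$ within distance $2$ of $Q$.

For an integer $q>n$ and $j=1,\dots,q$, let grid $j$ consist of the hyperplanes $x_i\in j/q^2+\mathbb Z/q$, $1\le i\le n$. Choose smooth $\tilde\varphi_j\in[0,1]$ that vanishes near grid $j$ and equals $1$ at distance at least $1/(2q^2)$ from it. At each point at most $n$ of these functions differ from $1$. Set $\varphi_j=q\tilde\varphi_j/\sum_l\tilde\varphi_l$. Then
$$\frac1q\sum_j\varphi_j=1,\qquad0\le\varphi_j\le\frac q{q-n},$$
and $\varphi_j\ge1$ outside a periodic set of volume fraction at most $n/q$. Thus $\varphi_j\to1$ in $L^2_{\rm loc}$ as $q\to\infty$, uniformly in $j$.

Divide $[0,t']$ into $N$ equal intervals, and each interval into $q$ equal slots. Let $\bar J$ be the time average of $J$ over the current interval. In the $j$th slot use the current
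$$J^N=J+\chi(\varphi_j\bar J-J),$$
and let $\rho^N$ solve the continuity equation starting from $\rho_0$. Treat the resting interval $[t',t_f]$ as one more slot, with zero current and grid $1$.

The difference $J^N-J$ has zero time average on each interval. Hence $\rho^N=\rho$ at the ends of the intervals. For fixed $q$, the difference $\rho^N-\rho$ is supported in ${\rm supp}\,\chi$ and is $O(1/N)$ in $C^1(\mathbb R^n)$, uniformly in time. For large $N$, each slot therefore carries a smooth path between states.

In each slot, select the cubes of the corresponding grid that meet $Q$. The current $J^N$ vanishes near their boundaries. On each selected cube let $G(t,\cdot)$ be the value of $F(t,\cdot)$ at the center, and let $G=0$ elsewhere.

Let $N\to\infty$ and then $q\to\infty$. Outside ${\rm supp}\,\chi$ the path is unchanged. On ${\rm supp}\,\chi$, its velocity and its field $F^N$ converge in $L^2$ to $w$ and $F$. Since $F$ is continuous, $F-G\to0$ uniformly on the selected cubes. So we can fix $q$ and $N$ such that the action is at most $W^2_{2,T^{-1}}/t_f+2\epsilon$ and $\|F^N-G\|^2_{\rho^N}\le2\epsilon$.

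Apply Proposition 5 in each of the finitely many slots, with $\tau$ small, and shorten the resting slot to keep the total duration equal to $t_f$. The resulting path has
$$\mathcal A\le W^2_{2,T^{-1}}/t_f+3\epsilon,\qquad\mathcal D\le3\epsilon.$$
Proposition 1 and (3) give (6). ∎

**Remark 1.** Theorem 1 remains true if a fixed bounded continuous drift $b(x)$ is added to $v$ in (1). One replaces $F$ by $F-b$, which adds $O(\tau)$ to the bound on the defect of each connecting path. For a $C^1$ field with bounded derivatives, the choice $b=-\nabla\cdot T$ covers the Itô convention.

## V. Conservative actuation in rough fields

Let $n\ge3$ and $m=2n+1$. Fix distinct positive numbers $\theta_1,\dots,\theta_n$ and an exponent $0<\alpha<1$. For a multiple $\Lambda$ of $m$ and $\kappa>0$, consider $T={\rm diag}(T_1,\dots,T_n)$ with
$$T_i(x)=\theta_i+\kappa\,g\Big(i\sum_{j\ne i}x_j\Big),\qquad g(s)=\sum_{k\ge0}\Lambda^{-k\alpha}\cos(2\pi\Lambda^ks).\tag{9}$$
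Throughout, $i$ is an index. The Weierstrass function $g$ is bounded and $\alpha$-Hölder. Hence, for fixed $\Lambda$, the field (9) tends to a constant in $C^\alpha$ as $\kappa\to0$.

**Theorem 2.** *Let $n\ge3$ and $0<\alpha<1/2$. Let $T$ be given by (9), with $\Lambda$ sufficiently large and $\kappa>0$ sufficiently small. There is a constant $C$, depending only on $T$, such that*
$$\int\Big(\sqrt{\rho(x+h)}-\sqrt{\rho(x)}\Big)^2dx\le C\big(|h|^{2-2\alpha}+|h|^2\big)\,\dot S_{\rm tot}\tag{10}$$
*for every continuous positive density with $\sqrt\rho\in H^1$, every potential $U\in H^1_{\rm loc}$, and every $h\in\mathbb R^n$.*

The proof has two parts. An estimate on finite lattices controls the increments of $\log\rho$ by $v$. It carries no weight $\rho$, so a thin wall on which $\rho$ is very small could make it useless. A chaining argument then shows that such walls must be paid for at a finer scale.

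### A. Eliminating the potential

Put $R=\log\rho$, $r_k=\Lambda^{-k}$ and $h_k=r_k/m$ for $k\geq0$. Let $\Gamma_k(x)$ be the union of the edges of the lattice $x+h_k\{0,\dots,m\}^n$. The number $N_0$ of these edges depends only on $n$.

**Proposition 6.** *Let $n\geq3$ and $0<\alpha<1$, with $\Lambda$ sufficiently large and $\kappa$ sufficiently small in (9). Let $\rho,U$ be as in Theorem 2. For a.e. $x$ and all $k,i$,*
$$|R(x+h_ke_i)-R(x)|\le\frac C{\kappa r_k^\alpha}\int_{\Gamma_k(x)}|v|,$$
*where the integral is with respect to length, and $C$ depends only on $n$ and the $\theta_i$.*

*Proof.* Assume $\Lambda^\alpha\ge2$, $\Lambda^{1-\alpha}\ge2$ and $\kappa\le1$. Label the vertices by $p\in\{0,\dots,m\}^n$, and let $\Delta_i$ be the forward difference in $p_i$. Set
$$\eta=\kappa r_k^\alpha,\qquad E=\int_{\Gamma_k(x)}|v|,\qquad L=\max_{i,p}|\Delta_iR(p)|.$$

The terms of $g$ with index greater than $k$ take the same value at all vertices, because $m$ divides $\Lambda$. The terms with index $l<k$ vary in total by at most $C\sum_{l<k}\Lambda^{-l\alpha}\Lambda^{l-k}\le Cr_k^\alpha\Lambda^{\alpha-1}$. At the vertices, therefore,
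$$T_i=\bar T_i+\eta(c_i+\varepsilon_i),\qquad c_i(p)=\cos\Big(\phi_i+\frac{2\pi}m\,i\sum_{j\ne i}p_j\Big),\qquad|\varepsilon_i(p)|\le C\Lambda^{\alpha-1}.$$
Here $\phi_i$ and $\bar T_i$ do not depend on $p$, and $|\bar T_i-\theta_i|\le2\kappa$. For small $\kappa$ the $\bar T_i$ are uniformly separated.

Since $T_i$ is constant along edges in direction $i$, we can integrate (1) along each edge. For a.e. $x$ this gives
$$\Delta_iU+\bar T_i\Delta_iR+\eta(c_i+\varepsilon_i)\Delta_iR=O(E).\tag{11}$$
Apply $\Delta_j$ to the $i$th equation and $\Delta_i$ to the $j$th, and subtract. We get $\Delta_i\Delta_jR=O(E+\eta L)$ for $i\ne j$. Consequently
$$\Delta_iR(p)=d_i(p_i)+O(E+\eta L),\qquad d_i(p_i):=\Delta_iR(p_ie_i).\tag{12}$$

Now take distinct indices $i,j,l$. Put $a_i=\bar T_j-\bar T_l$, and define $a_j,a_l$ cyclically. Apply $a_i\Delta_j\Delta_l$ to (11) and sum cyclically. The first two terms cancel, since $\sum_{\rm cyc}a_i=\sum_{\rm cyc}a_i\bar T_i=0$. Dividing by $\eta$ and using (12), we obtain
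$$\sum_{\rm cyc}a_i\,d_i(p_i)\,\Delta_j\Delta_lc_i(p)=O\big(E/\eta+(\eta+\Lambda^{\alpha-1})L\big)\tag{13}$$
for $p\in\{0,\dots,m-1\}^n$.

Take the discrete Fourier coefficient of (13) in the variables $(p_j,p_l)$ at the frequency $(i,i)$. The numbers $\pm1,\dots,\pm n$ are distinct modulo $m$. The term containing $d_j$ has only the frequencies $\pm j$ in $p_l$, so it drops out. The term containing $d_l$ has only the frequencies $\pm l$ in $p_j$, and drops out too. What remains has modulus $2\sin^2(\pi i/m)\,|a_id_i(p_i)|$.

Thus every $d_i(p_i)$ obeys the bound on the right of (13). With (12), this gives
$$L\le CE/\eta+C(\kappa+\Lambda^{\alpha-1})L.$$
For small $\kappa$ and large $\Lambda$, the last term is absorbed into the left side. ∎

### B. Accounting for walls at all scales

*Proof of Theorem 2.* Let $\psi=\sqrt\rho$, and define
$$D_k(x)=\max_{\Gamma_k(x)}\psi-\min_{\Gamma_k(x)}\psi,\qquad E_k(x)=r_k^{-\alpha}\int_{\Gamma_k(x)}\psi|v|.$$
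For a.e. $x$ we have $D_k(x)\le\int_{\Gamma_k(x)}|\nabla\psi|$. Minkowski's inequality in $L^2(dx)$ gives
$$\|E_k\|_2\le Cr_k^{1-\alpha}\dot S_{\rm tot}^{1/2},\qquad\|D_k\|_2\le Cr_k\|\nabla\psi\|_2.\tag{14}$$
In particular, $A:=\sup_kr_k^{\alpha-1}\|D_k\|_2$ is finite. We show that $A\le C\dot S_{\rm tot}^{1/2}$.

Call $\Gamma_k(x)$ *blocked* if $\max\psi\ge2\min\psi$ on it. In that case
$$\max_{\Gamma_k(x)}\psi\le2D_k(x).\tag{15}$$
If it is not blocked, then $\psi=e^{R/2}$ and Proposition 6 give, for a.e. $x$,
$$|\psi(x+h_ke_i)-\psi(x)|\le\Big(\min_{\Gamma_k(x)}\psi\Big)|R(x+h_ke_i)-R(x)|\le C_1E_k(x),\tag{16}$$
with $C_1=C/\kappa$.

Fix $k$. For each $j>k$, cut the edges of $\Gamma_k(x)$ into segments of length $h_j$, called segments of generation $j$. Each has the form $[x+y,\,x+y+h_je_i]$ and is an edge of $\Gamma_j(x+y)$. The offsets $y$ range over a set $Y_{kj}$ that does not depend on $x$, and
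$$|Y_{kj}|\le N_0\Lambda^{j-k}.$$
For a.e. $x$, the alternative (15) or (16) holds for all of these countably many lattices. Fix such an $x$, and put
$$b=2\sup_{j>k}\max_{y\in Y_{kj}}D_j(x+y),\qquad\tilde\psi=\max\{\psi,b\}.$$
If the lattice of a segment is blocked, then $\tilde\psi=b$ at both ends of the segment, by (15). Otherwise (16) applies. In both cases the values of $\tilde\psi$ at the two ends differ by at most $C_1E_j(x+y)$.

Every point of $\Gamma_k(x)$ is the limit of a chain of segments that starts at $x$ and uses at most $N_0\Lambda$ segments of each generation. Since $\tilde\psi$ is continuous and $0\le\tilde\psi-\psi\le b$,
$$D_k(x)\le b+2N_0\Lambda C_1\sum_{j>k}\max_{y\in Y_{kj}}E_j(x+y).\tag{17}$$
The truncation ensures that $b$ appears only once here, however many segments are blocked.

For a finite set $Y$ we have $\|\max_{y\in Y}|f(\cdot+y)|\|_2\le|Y|^{1/2}\|f\|_2$. Taking norms in (17) therefore gives
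$$\|D_k\|_2\le\sum_{j>k}\big(N_0\Lambda^{j-k}\big)^{1/2}\big(2\|D_j\|_2+2N_0\Lambda C_1\|E_j\|_2\big).$$
Multiply by $r_k^{\alpha-1}$, use (14), and take the supremum over $k$:
$$A\le\lambda\big(2A+C_2\dot S_{\rm tot}^{1/2}\big),\qquad\lambda=\sqrt{N_0}\sum_{d\ge1}\Lambda^{d(\alpha-1/2)},$$
where $C_2$ depends only on $T$. Since $\alpha<1/2$ and $N_0$ does not depend on $\Lambda$, we have $\lambda\le1/4$ for large $\Lambda$. As $A$ is finite, $A\le C_2\dot S_{\rm tot}^{1/2}$.

For $0<s\le1$, choose $k$ with $r_{k+1}<s\le r_k$. Both $x$ and $x+se_i$ lie on $\Gamma_k(x)$, so
$$\|\psi(\cdot+se_i)-\psi\|_2\le\|D_k\|_2\le A(\Lambda s)^{1-\alpha}.$$
Splitting a general $h$ into coordinate shifts of length at most $1$ gives (10). ∎

### C. The cost of confinement and of slow driving

**Theorem 3.** *Let $T$ be as in Theorem 2. There is $c>0$, depending only on $T$, with the following properties.*

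*(i) If $\rho,U$ are as in Theorem 2 and $\rho$ has finite total variance $\sigma^2$, then*
$$\dot S_{\rm tot}\ge\frac c{\sigma^{2-2\alpha}+\sigma^2}.$$

*(ii) For all states $\rho_0,\rho_f$ and all $t_f>0$, with $\sigma_0^2$ the total variance of $\rho_0$,*
$$S_{\min}(\rho_0,\rho_f,t_f)\ge c\log\Big(1+\frac{t_f}{1+\sigma_0^2}\Big).$$
*Conversely, for fixed end states, $S_{\min}=O(\log t_f)$ as $t_f\to\infty$.*

*Proof.* (i) The open ball of radius $2\sigma$ about the mean has mass at least $3/4$. Its translate by a vector $h$ of length $4\sigma$ is disjoint from it, so has mass at most $1/4$. The left side of (10) is then at least $(\sqrt3-1)^2/4$.

(ii) Along a conservative path put $y(t)=1+\int|x-\bar x_0|^2\rho(t,x)\,dx$, where $\bar x_0$ is the mean of $\rho_0$. A path of finite action is absolutely continuous for $W_2$, with speed at most $(\int\rho|v|^2dx)^{1/2}$ [13, Thm. 8.3.1]. Hence $|\dot y|\le C(y\dot S_{\rm tot})^{1/2}$ for a.e. $t$. By (i), $1\le Cy\dot S_{\rm tot}$ for a.e. $t$. Together these give
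$$1+|\dot y|\le Cy\,\dot S_{\rm tot}.$$
The function $Y(t)=y(0)+t+\int_0^t|\dot y|\,ds$ dominates $y$, so $\dot Y/Y\le C\dot S_{\rm tot}$. Integrating, and using $Y(t_f)\ge y(0)+t_f$, gives the lower bound.

For the upper bound take $\tau=\tau'=t_f/3$ in (5). The estimate $I(P_t\mu)\le\min\{I(\mu),n/(2t)\}$ gives $\mathcal K=O(\log t_f)$, and Proposition 1 applies. ∎

**Corollary.** *Let $n\ge3$ and $0<\alpha\le1$. The identity (6) holds for all diagonal $\alpha$-Hölder temperature fields, all end states and all durations if and only if $\alpha\ge1/2$.*

*Proof.* For $\alpha\ge1/2$ apply Theorem 1(a). For $\alpha<1/2$, Theorem 3(ii) contradicts (6) when $\rho_0=\rho_f$. ∎

**Remark 2.** The exponent $2-2\alpha$ in Theorems 2 and 3 is sharp. Take a centered isotropic Gaussian of total variance $\sigma^2$, and the quadratic potential that equilibrates it for the constant field $T(0)$. Then $v=(T(0)-T)\nabla\log\rho$, so $\dot S_{\rm tot}\le C\sigma^{2\alpha-2}$.

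**Remark 3.** The threshold is not explained by the existence of equilibria. For every $0<\alpha<1$, the fields of Proposition 6 have no nonconstant equilibrium density, even locally: if $v=0$ on an open set, then $\rho$ is locally constant there. For $\alpha\ge1/2$, Theorem 1 nevertheless gives $S_{\min}(\rho,\rho,t_f)=0$ for every state. This infimum is never attained, since a minimizer would have $v=0$ everywhere.

## VI. Conclusions

Whether anisotropy carries an unavoidable entropic cost under conservative actuation depends on the fine structure of the temperature field. For diagonal fields of Hölder exponent at least $1/2$, and for all fields of exponent greater than $1/2$, unrestricted potentials approach the optimal transport bound. Below $1/2$, in dimension three or more, there are fields in which every potential dissipates at a rate bounded below in terms of the state, and the cost of a transition diverges as the driving slows.

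Three cases are not settled here: planar fields of exponent below $1/2$, non-diagonal fields of exponent exactly $1/2$, and the necessity of $\int_0^1\omega^{-2}dr=\infty$ for moduli that are not powers.
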